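\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\hH}{\hat{H}}
\newcommand{\hq}{\hat{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Algo}[1]{\textsc{#1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{Near-Optimal Private and Communication-Efficient\\ Entropy Estimation for Tree-structured Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server wants to estimate the Shannon entropy of a distribution on $d$ variables. Each sample is held by a different user, who releases only a short, locally differentially private message. For tree-structured distributions, Bravo-Hermsdorff, Busa-Fekete, Ghavamzadeh, Mu\~noz Medina and Syed showed that $\tilde O(d/(\alpha^2\eps^5))$ users suffice for error $\eps d$ at privacy level $\alpha$. We show that for $d\ge\eps^{-2}$ the optimal number is $d/(\alpha^2\eps^2)$, up to factors polylogarithmic in $1/\eps$ and independent of $d$. Our algorithm is sequentially interactive, and each user sends one bit about at most two variables. Our lower bound holds for every sequentially interactive private algorithm, even if messages are arbitrarily long and depend on all $d$ variables. For algorithms that observe two or three variables per user, we determine the sample complexity for every $d$ and every confidence level, up to a factor of $O(\log^2(1/\eps))$.
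\end{abstract}

\section{Introduction}

When data stays on the devices that produced it, an estimator has to work from whatever the owners of those devices agree to send. Their messages should reveal little, and should preferably be short. Both requirements are costly in high dimensions, where one message carries a small part of the information in a sample. It is then natural to ask which properties of a distribution can be estimated with far fewer users than it takes to learn the distribution.

Bravo-Hermsdorff et al.~\cite{BBG22} showed that the joint entropy of a tree-structured distribution is such a property. Their motivating application was to measure how identifiable a device is from a long list of its attributes. By an identity of Chow and Liu~\cite{CL68}, the joint entropy is determined by the marginal entropies and by the weight of a maximum spanning tree whose edge weights are mutual informations. That weight can be approximated without examining all $\binom d2$ pairs of variables. The main result of~\cite{BBG22} is an $\alpha$-locally private algorithm of this kind, with error $\eps d$, failure probability $\delta$, and a stated expected sample complexity of $O(d\log(d/\delta)/(\alpha^2\eps^5))$.

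In this paper we determine the optimal polynomial dependence on $d$, $\alpha$ and $\eps$. We work in the same \emph{sequentially interactive} model, in which each user is contacted once and the question put to a user may depend on earlier answers. Throughout, each variable has constant support size and $0<\alpha\le1$.

\subsection{Our contributions}

\begin{itemize}[leftmargin=*]
\item An $\alpha$-locally private algorithm with error $\eps d$ and failure probability $\delta$ that uses
\[
O\left(\frac{d\,\log^4(1/\eps)\log(1/\delta)}{\alpha^2\eps^2}\right)
\]
samples in the worst case (Theorem~\ref{thm:upper}). Each user looks at no more than two variables and sends one bit. This lowers the exponent of $1/\eps$ from $5$ to $2$ and removes the factor $\log d$.

\item A lower bound of $\Omega\big(d\log^2(1/\eps)\log(1/\delta)/(\alpha^2\eps^2)\big)$, for every $d\ge2$, on private algorithms that observe pairs or triplets of variables (Theorem~\ref{thm:pair}).

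\item A lower bound of $\Omega\big(d/(\alpha^2\eps^2\log^4(1/\eps))\big)$, for $d\ge\eps^{-2}$, on \emph{all} sequentially interactive private algorithms (Theorem~\ref{thm:general}). In this regime, unlimited communication and access to the whole sample save at most a polylogarithmic factor in $1/\eps$. The proof also gives a nearly tight bound for non-private pair observations (Corollary~\ref{cor:nonprivate}).
\end{itemize}

\section{Related Work}

The closest work is~\cite{BBG22}, and we know of no later improvement of its bound for trees. Its results on collision probability were improved by Busa-Fekete and Syed~\cite{BS25}. Issartel~\cite{Iss26} studied locally private entropy estimation for unstructured distributions on large alphabets. Learning the tree-structured distribution itself has been studied with local privacy~\cite{CKS18} and without it~\cite{BGPV21}.

Our algorithm combines three known ideas. The first is to estimate the weight of a spanning tree through the sizes of connected components. This is due to Chazelle, Rubinfeld and Trevisan~\cite{CRT05}, and it was brought to entropy estimation in~\cite{BBG22}. Patlin and van den Brand~\cite{PB25} gave a version based on truncated runs of Prim's algorithm. The second is the selection of nearly best bandit arms by repeated halving~\cite{EMM06,KS10}. The third is multilevel Monte Carlo~\cite{Hei01,Gil08}, which has been applied to expectations of maxima by Giles and Goda~\cite{GG19}.

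Our general lower bound uses priors with matching moments, a standard tool in functional estimation~\cite{LNS99,JVHW15,WY16}. Issartel~\cite{Iss26} developed this method for locally private estimation of additive functionals of a probability vector. Bounding the total information in a constrained message by Bessel's inequality is also standard; see~\cite{ACST23}. Our argument reduces to a form of the coin problem, in which one must detect a small bias shared by many hidden parameters. Adaptive versions of that problem were studied by Lee and Valiant~\cite{LV21} and, with martingale methods, by Girish, Sinha, Tal and Wu~\cite{GSTW23}. The additional difficulty here is that one message can depend nonlinearly on all the hidden parameters.

\section{Entropy Measures}

Let $X=(X_1,\dots,X_d)$, where $d\ge2$ and each $X_i$ takes values in a known set of constant size $c\ge2$. Logarithms are natural. The \emph{Shannon entropy} and the \emph{mutual information} are
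\[
H(X)=-\sum_x\Pr[X=x]\log\Pr[X=x],\qquad I(X_i;X_j)=H(X_i)+H(X_j)-H(X_i,X_j).
\]
We call $X$ \emph{tree-structured} if, for some rooted tree on $[d]$, its law is the product of the law of the root and the conditional laws of the other variables given their parents. The tree is unknown. Distributions that factor over a forest are included.

Give the edge $\{i,j\}$ of the complete graph on $[d]$ the weight $w_{ij}=I(X_i;X_j)$, and let $W$ be the largest weight of a spanning tree. Chow and Liu~\cite{CL68} proved that every tree-structured $X$ satisfies
\begin{equation}\label{eq:cl}
H(X)=\sum_{i=1}^dH(X_i)-W.
\end{equation}

\section{Estimation Algorithms and Evaluation Criteria}

There are $n$ users, holding independent samples $x_1,\dots,x_n$ of $X$. A \emph{sequentially interactive} algorithm proceeds in steps $t=1,\dots,n$. In step $t$ the server chooses a channel $Q_t$, based on public randomness and the earlier messages. User $t$ replies with a finite bit string $o_t\sim Q_t(\cdot\mid x_t)$. The server computes an estimate $\hH$ from the \emph{transcript} $(o_1,\dots,o_n)$. We use the following criteria.
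\begin{itemize}[leftmargin=*]
\item \emph{Sample complexity} is the number $n$ of users.
\item \emph{Communication complexity} is the largest length of a message $o_t$.
\item \emph{Privacy}: the algorithm is $\alpha$-locally differentially private if every channel it can choose satisfies $Q_t(o\mid x)\le e^\alpha Q_t(o\mid x')$ for all $o,x,x'$.
\item \emph{Error}: the algorithm is \emph{$(\eps,\delta)$-accurate} if $\Pr[|\hH-H(X)|\le\eps d]\ge1-\delta$ for every tree-structured $X$.
\end{itemize}
An algorithm uses \emph{pair} (or \emph{triplet}) \emph{observations} if each $Q_t(\cdot\mid x)$ depends on at most two (or three) coordinates of $x$. The server may choose these coordinates adaptively.

\section{Estimating Shannon Entropy of Tree-structured Joint Distributions}

In Sections~\ref{sec:small} and~\ref{sec:alg}, and in their proofs, we measure entropy in units of $\log c$. This changes $\eps$ by a constant factor and places every $H(X_i)$ and $w_{ij}$ in $[0,1]$.

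\subsection{Estimating a Single Entropy or Mutual Information}\label{sec:small}

An \emph{$(\eta,\beta)$-estimate} of a quantity is one that is within $\eta$ of it with probability at least $1-\beta$. For $0<\eta\le1$ put
\[
\Gamma(\eta)=\frac{\log^2(2/\eta)}{\alpha^2\eta^2}.
\]

\begin{lemma}\label{lem:small}
For $\eta,\beta\in(0,1]$, an $(\eta,\beta)$-estimate of $H(X_i)$ or of $w_{ij}$ can be computed from $O(\Gamma(\eta)\log(2/\beta))$ users, each of whom sends one $\alpha$-locally private bit about at most two variables.
\end{lemma}

This is the plug-in approach of~\cite[Theorem 5.1]{BBG22}. The factor $\log^2(2/\eta)$ is absent from the statement there; the omission was pointed out by Issartel~\cite{Iss26}. Every estimate requested below is computed by Lemma~\ref{lem:small} from new users.

\subsection{Our Algorithm for Tree-structured Joint Distributions}\label{sec:alg}

We first divide the entropy among the variables. For $v\in[d]$ and $1\le z\le d-1$, consider the trees in the complete graph that have $z$ edges and contain $v$. Let $b_z(v)$ be the largest value that the minimum edge weight of such a tree can take. Define
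\begin{equation}\label{eq:f}
f(v)=H(X_v)-\sum_{z=1}^{d-1}\frac{b_z(v)}{z(z+1)}.
\end{equation}
Lemma~\ref{lem:identity} shows that $H(X)=\sum_vf(v)$. So it suffices to estimate the mean of $f(v)$ at a uniformly random vertex.

The number $b_z(v)$ is the smallest weight among the first $z$ edges chosen by Prim's algorithm started at $v$. Algorithm~\ref{alg:explore} imitates Prim's algorithm using noisy weights. It first reduces the neighbors of each visited vertex to a shortlist, which avoids a union bound over $d$ edges. Long explorations have small coefficients in~\eqref{eq:f}, so \Algo{Local} runs them at lower accuracy. As a result, estimating $f(v)$ within $\eta$ takes only $O(d\,\Gamma(\eta))$ users at constant confidence. \Algo{Refine} converts this guarantee into a bound on the mean squared error.

Running this procedure with $\eta=\eps$ at $\eps^{-2}$ random vertices would still take about $d/(\alpha^2\eps^4)$ users. Algorithm~\ref{alg:main} instead computes rough estimates at many vertices and corrects their bias with finer estimates at fewer vertices.

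\begin{algorithm}[ht]
\caption{Multilevel entropy estimation for a tree-structured distribution}\label{alg:main}
\begin{algorithmic}[1]
\State $L\gets\lceil\log_2(22/\eps)\rceil$.
\For{$\ell=1,\dots,L$}
  \State Draw $L\,4^{L-\ell}$ independent uniform vertices $v$.
  \State Let $\Delta_\ell$ be the average of $\Algo{Refine}(v,\ell)-\Algo{Refine}(v,\ell-1)$ over these draws.
\EndFor
\State Record $d\sum_{\ell=1}^L\Delta_\ell$.
\State Output the median $\hH$ of $\lceil8\log(1/\delta)\rceil$ independent runs of the steps above.
\Statex
\Function{Refine}{$v,\ell$}
  \State $y_0\gets0$.
  \For{$j=1,\dots,\ell$}
    \State Project $\Algo{Local}(v,2^{-j},8^{j-\ell-1})$ onto $[y_{j-1}-2^{1-j},\,y_{j-1}+2^{1-j}]$ to get $y_j$.
  \EndFor
  \State \Return $y_\ell$.
\EndFunction
\Statex
\Function{Local}{$v,\eta,\beta$}
  \For{each integer $j\ge0$ with $2^j\le d-1$}
    \State $K_j\gets\min\{2^{j+1}-1,d-1\}$ and $\eta_j\gets2^{3j/4}\eta/8$.
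    \If{$\eta_j<1$} take $\hat b_z$, $2^j\le z\le K_j$, from $\Algo{Explore}(v,K_j,\eta_j,2^{-j-2}\beta)$.
    \Else\ set $\hat b_z\gets0$ for $2^j\le z\le K_j$.
    \EndIf
  \EndFor
  \State Compute an $(\eta/2,\beta/2)$-estimate $\hH_v$ of $H(X_v)$.
  \State \Return $\hH_v-\sum_{z=1}^{d-1}\hat b_z/(z(z+1))$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Prim's algorithm with noisy weights}\label{alg:explore}
\begin{algorithmic}[1]
\Function{Explore}{$v,K,\eta,\beta$}
  \State $v_0\gets v$.
  \For{$z=1,\dots,K$}
    \State $A\gets\{v_0,\dots,v_{z-1}\}$ and $u\gets v_{z-1}$.
    \State $S_u\gets\Algo{Shortlist}(u,K,\eta/2,\beta/(2K))$.
    \State Compute an $(\eta/2,\beta/(8K^2))$-estimate $\hat w_{uj}$ of $w_{uj}$ for each $j\in S_u$.
    \State Among pairs $(i,j)$ with $i\in A$ and $j\in S_i\setminus A$, choose one maximizing $\hat w_{ij}$.
    \State $v_z\gets j$, \ $y_z\gets\hat w_{ij}$, \ $\hat b_z\gets\min\{y_1,\dots,y_z\}$.
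  \EndFor
  \State \Return $\hat b_1,\dots,\hat b_K$.
\EndFunction
\Statex
\Function{Shortlist}{$u,K,\eta,\beta$}
  \State $S\gets[d]\setminus\{u\}$ and $r\gets1$.
  \While{$|S|>4K$}
    \State $\eta_r\gets(3/4)^r\eta/6$ and $\beta_r\gets2^{-r}\beta/(K+4)$.
    \State Compute an $(\eta_r,\beta_r)$-estimate of $w_{uj}$ for each $j\in S$.
    \State Keep in $S$ the $\lceil|S|/2\rceil$ vertices with the largest estimates, and increment $r$.
  \EndWhile
  \State \Return $S$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1]$, $\eps\in(0,1/2]$ and $\delta\in(0,1/3]$. Algorithm~\ref{alg:main} is sequentially interactive, $\alpha$-locally differentially private and $(\eps,\delta)$-accurate. It uses pair observations and one bit per user. In every execution the number of users is
\[
O\left(\frac{d\,\log^4(1/\eps)\log(1/\delta)}{\alpha^2\eps^2}\right),
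\]
where the implied constant depends only on $c$.
\end{theorem}

\subsection{Lower Bounds}

Our lower bounds hold already for binary variables. In their statements $\eps_0>0$ is an absolute constant. The first applies to algorithms that, like ours, look at few variables in each sample.

\begin{theorem}\label{thm:pair}
Let $d\ge2$, $\alpha\in(0,1]$, $\eps\in(0,\eps_0]$ and $\delta\in(0,1/3]$. Every sequentially interactive, $\alpha$-locally differentially private, $(\eps,\delta)$-accurate algorithm that uses pair or triplet observations has
\[
n=\Omega\left(\frac{d\,\log^2(1/\eps)\log(1/\delta)}{\alpha^2\eps^2}\right).
\]
\end{theorem}

The proof hides a matching among variables that are rarely nonzero, and uses the fact that a small set of coordinates seldom contains a matched pair. This says nothing about a user who computes a function of the whole sample. The next theorem covers such users.

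\begin{theorem}\label{thm:general}
Let $\alpha\in(0,1]$, $\eps\in(0,\eps_0]$ and $d\ge\eps^{-2}$. Every sequentially interactive, $\alpha$-locally differentially private, $(\eps,1/3)$-accurate algorithm has
\[
n=\Omega\left(\frac{d}{\alpha^2\eps^2\log^4(1/\eps)}\right).
\]
There is no restriction on message length or on the number of variables a message depends on.
\end{theorem}

We outline the proof, which is in Appendix~\ref{app:general}. Half of the variables are independent bits. Each of the others is a noisy copy of a random one of these bits, with a random correlation $\theta_i$. Because the parents are hidden, $n$ users can gather substantial information about only $O(\Lambda)$ of the correlations, where $\Lambda\approx n\alpha^2/d$. We call these correlations \emph{exposed}. The unexposed ones cannot simply be ignored, since interaction can combine many weak signals, as it does for quadratic functionals~\cite{BRS23}. We cancel their contribution by matching $O(\log(1/\eps))$ moments of two priors.

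It remains to show that the exposed correlations act like a random sample of size $O(\Lambda)$, and so reveal the prior only to precision $\Lambda^{-1/2}$. This is the main step. The time at which one correlation is exposed depends on all the others, so exposure is not a rule that the server could follow. We control this dependence by a second-order application of Bessel's inequality.

The same argument applies without privacy if only pairs are observed.

\begin{corollary}\label{cor:nonprivate}
For $\eps\in(0,\eps_0]$ and $d\ge\eps^{-2}$, every sequentially interactive $(\eps,1/3)$-accurate algorithm that uses pair observations, private or not, has $n=\Omega\big(d/(\eps^2\log^4(1/\eps))\big)$.
\end{corollary}

\subsection{Comparison to Prior Work}

Theorem~\ref{thm:upper} has the same model and distributional assumptions as~\cite[Theorem 5.2]{BBG22}. Up to logarithms it saves a factor of $\eps^{-3}$, and it bounds the number of users in every execution rather than in expectation. By Theorem~\ref{thm:general}, the exponents of $d$, $\alpha$ and $\eps$ are optimal. In particular, for fixed $\eps\le\eps_0$ and fixed $\delta\le1/3$, the sample complexity is $\Theta(d/\alpha^2)$.

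For chains and stars, \cite[Theorems 5.3 and 5.4]{BBG22} state a bound of $O(d\log(d/\delta)/(\alpha^2\eps^2))$, assuming that the mutual informations of pairs sharing a variable differ by at least $\eps$. Theorem~\ref{thm:upper} attains this rate, up to logarithmic factors, for all trees and with no separation assumption.

Finally, \cite[Theorem 5.6]{BBG22} states a lower bound of $\Omega(d/\eps)$ for pair observations. The instances used there are product distributions. For these, $H(X)/d$ can be estimated at a cost independent of $d$ by sampling coordinates, so a bound that grows with $d$ needs a different construction. Corollary~\ref{cor:nonprivate} supplies one, and raises the exponent of $1/\eps$ to the optimal value when $d\ge\eps^{-2}$.

\section{Conclusion and Future Work}

For $d\ge\eps^{-2}$, estimating the entropy of a tree-structured distribution under sequentially interactive local privacy takes $d/(\alpha^2\eps^2)$ users, up to polylogarithmic factors in $1/\eps$. One bit about two variables from each user is enough to reach this rate.

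We have not determined the exact power of $\log(1/\eps)$. The remaining gap is $\log^2(1/\eps)$ for private pair observations and $\log^8(1/\eps)$ for unrestricted private algorithms at constant confidence. Our results also leave open whether unrestricted algorithms do better when $d$ is much smaller than $\eps^{-2}$, and whether it helps to contact users more than once.

\appendix

\section{Proof of Lemma~\ref{lem:small}}

Assign a separate group of users to each possible value of $X_i$, of $X_j$, and of $(X_i,X_j)$. A user computes the indicator of the assigned value, flips it with probability $1/(1+e^\alpha)$, and sends the result. This channel is $\alpha$-locally private. An affine function of the bit is an unbiased estimate of the probability of that value, and has range $O(1/\alpha)$. By Hoeffding's inequality, $O(\log(2/\beta)/(\alpha^2\zeta^2))$ users estimate all of the at most $3c^2$ probabilities within $\zeta$, with probability at least $1-\beta$. Clip the estimates to $[0,1]$.

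The function $\psi(x)=-x\log x$ is increasing on $[0,1/e]$. It satisfies $|\psi(x)-\psi(y)|\le\psi(|x-y|)$ for $x,y\in[0,1]$ with $|x-y|\le1/2$; see the proof of~\cite[Theorem 17.3.3]{CT06}. Hence for $\zeta\le1/e$ the plug-in estimate has error at most $3c^2\psi(\zeta)/\log c$. This is at most $\eta$ when $\zeta$ is a small enough constant multiple of $\eta/\log(2/\eta)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Since each estimate uses new users, its guarantee holds conditionally on everything that precedes it. We will also use the following inequalities, valid for $\lambda\ge1$ whenever the arguments lie in $(0,1]$:
\begin{equation}\label{eq:gamma}
\Gamma(\eta/\lambda)\le\lambda^2(1+\log_2\lambda)^2\,\Gamma(\eta),\qquad \Gamma(\lambda\eta)\le\lambda^{-2}\,\Gamma(\eta).
\end{equation}
We begin with a form of the component-counting identity of~\cite{CRT05}.

\begin{lemma}\label{lem:identity}
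We have $0\le f(v)\le1$ for all $v$. If $X$ is tree-structured, then $\sum_vf(v)=H(X)$.
\end{lemma}

\begin{proof}
The first claim follows from $0\le b_z(v)\le\max_jw_{vj}\le H(X_v)\le1$ and $\sum_z1/(z(z+1))\le1$.

For $t\ge0$, let $C_t(v)$ be the component of $v$ in the graph of edges with weight greater than $t$. This graph has $\sum_v1/|C_t(v)|$ components. By Kruskal's algorithm, a maximum spanning tree therefore has $\sum_v(1-1/|C_t(v)|)$ edges of weight greater than $t$. Also, $b_z(v)>t$ if and only if $|C_t(v)|>z$. Thus
\[
1-\frac1{|C_t(v)|}=\sum_{z=1}^{d-1}\frac{\one[b_z(v)>t]}{z(z+1)}.
\]
Summing over $v$ and integrating over $t$ gives $W=\sum_v\sum_zb_z(v)/(z(z+1))$. Now apply~\eqref{eq:cl}.
\end{proof}

\begin{lemma}\label{lem:shortlist}
Let $1\le K\le d-1$, and write $w^{(K)}(S)$ for the $K$th largest of the weights $w_{uj}$, $j\in S$. The call $\Algo{Shortlist}(u,K,\eta,\beta)$ uses $O(d\,\Gamma(\eta)\log(2K/\beta))$ users and returns a set $S$ with $K\le|S|\le4K$. With probability at least $1-\beta$, every $j\notin S\cup\{u\}$ has $w_{uj}\le w^{(K)}(S)+\eta$.
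\end{lemma}

\begin{proof}
The size bounds are immediate. If round $r$ is executed, it starts with $\lceil(d-1)/2^{r-1}\rceil\le4d/2^r$ vertices. By~\eqref{eq:gamma}, the number of users is at most a constant times
\[
d\,\Gamma(\eta)\log(2K/\beta)\sum_{r\ge1}r^3(8/9)^r,
\]
and the series converges.

Suppose that round $r$ reduces $S$ to $S'$. Fix a set $S^*$ of $K$ heaviest vertices of $S$. Call a vertex \emph{accurate} if its estimate has error at most $\eta_r$. By a union bound and Markov's inequality, the following holds except with probability $(K+4)\beta_r=2^{-r}\beta$: all of $S^*$ is accurate, and at most $|S|/4$ vertices are inaccurate. Assume this, and let $\vartheta$ be the smallest estimate in $S'$. At least $|S|/4>K$ vertices of $S'$ are accurate, so $w^{(K)}(S')\ge\vartheta-\eta_r$.

If $S^*\subseteq S'$, then $w^{(K)}(S')=w^{(K)}(S)$ and no discarded weight exceeds this value. Otherwise, the largest discarded weight is attained in $S^*$, so it lies between $w^{(K)}(S)$ and $\vartheta+\eta_r$. In both cases, $w^{(K)}(S)$ and all discarded weights are at most $w^{(K)}(S')+2\eta_r$. Chaining over the rounds proves the lemma, because $\sum_r2\eta_r\le\eta$.
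\end{proof}

\begin{lemma}\label{lem:explore}
Let $1\le K\le d-1$. The call $\Algo{Explore}(v,K,\eta,\beta)$ uses $O(Kd\,\Gamma(\eta)\log(2K/\beta))$ users. With probability at least $1-\beta$, it has $|\hat b_z-b_z(v)|\le\eta$ for all $z\le K$.
\end{lemma}

\begin{proof}
The cost follows from Lemmas~\ref{lem:small} and~\ref{lem:shortlist}. A candidate pair always exists, since for $i\in A$ we have $i\notin S_i$, $|S_i|\ge K$ and $|A\setminus\{i\}|\le K-1$. With probability at least $1-\beta$, all $K$ shortlists and all of the at most $4K^2$ estimates $\hat w_{uj}$ meet their guarantees. Assume that they do.

The first $z$ chosen edges form a tree containing $v$, and their true weights are at least $\hat b_z-\eta/2$. Hence $\hat b_z\le b_z(v)+\eta/2$.

Conversely, consider any step $z'\le z$. A tree attaining $b_z(v)$ contains $v$ and has $z+1>|A|$ vertices. So it has an edge $\{i,j\}$ with $i\in A$, $j\notin A$ and $w_{ij}\ge b_z(v)$. If $j\in S_i$, this edge is a candidate. If not, $S_i$ contains $K$ vertices joined to $i$ by weight at least $b_z(v)-\eta/2$, and one of them is outside $A$. Either way $y_{z'}\ge b_z(v)-\eta$. Therefore $\hat b_z\ge b_z(v)-\eta$.
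\end{proof}

\begin{lemma}\label{lem:local}
$\Algo{Local}(v,\eta,\beta)$ returns an $(\eta,\beta)$-estimate of $f(v)$ and uses $O(d\,\Gamma(\eta)\log(2/\beta))$ users.
\end{lemma}

\begin{proof}
The failure probabilities add up to at most $\beta$. If nothing fails, every $\hat b_z$ in block $j$ has error at most $\eta_j$. This includes the blocks with $\eta_j\ge1$. The coefficients $1/(z(z+1))$ in block $j$ add up to at most $2^{-j-1}$, so the total error is at most
\[
\frac\eta2+\frac\eta{16}\sum_{j\ge0}2^{-j/4}<\eta.
\]
By Lemma~\ref{lem:explore} and~\eqref{eq:gamma}, block $j$ uses $O\big(2^j d\cdot2^{-3j/2}\,\Gamma(\eta)\,(j+1)\log(2/\beta)\big)$ users. Summing over $j$ gives the stated cost.
\end{proof}

\begin{lemma}\label{lem:refine}
For $\ell\ge0$, $\Algo{Refine}(v,\ell)$ uses $O(d\,\ell^24^\ell/\alpha^2)$ users, and its output satisfies $\E(y_\ell-f(v))^2\le10\cdot4^{-\ell}$.
\end{lemma}

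\begin{proof}
By Lemma~\ref{lem:local}, the cost is $O(d\alpha^{-2})\sum_{j\le\ell}j^24^j(\ell-j+1)=O(d\,\ell^24^\ell/\alpha^2)$.

We have $|y_0-f(v)|\le1$. If the first $j$ calls to \Algo{Local} succeed, then $|y_j-f(v)|\le2^{-j}$. Indeed, by induction the $j$th interval contains $f(v)$, so projecting onto it does not increase the error. If call $j$ is the first to fail, then
\[
|y_\ell-f(v)|\le2^{1-j}+\sum_{i\ge j}2^{1-i}=6\cdot2^{-j}.
\]
The mean squared error is thus at most $4^{-\ell}+36\sum_{j=1}^\ell8^{j-\ell-1}4^{-j}\le10\cdot4^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each user takes part in one application of Lemma~\ref{lem:small}. This gives the claims about privacy, communication and observations.

By Lemma~\ref{lem:refine}, each difference averaged in $\Delta_\ell$ has second moment at most $2(10+40)4^{-\ell}$. All the differences are independent, so
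\[
\Var\Big(\sum_\ell\Delta_\ell\Big)\le\sum_{\ell=1}^L\frac{100\cdot4^{-\ell}}{L\,4^{L-\ell}}=100\cdot4^{-L}.
\]
The expectations telescope to $\E[\Algo{Refine}(v,L)]$, where $v$ is uniform. By Lemmas~\ref{lem:identity} and~\ref{lem:refine}, the squared distance of this number from $H(X)/d$ is at most $10\cdot4^{-L}$. So $\sum_\ell\Delta_\ell$ has mean squared error at most $110\cdot4^{-L}<\eps^2/4$. Each recorded value is then within $\eps d$ of $H(X)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $\delta$.

The number of users in one run is
\[
\sum_{\ell=1}^LL\,4^{L-\ell}\cdot O\left(\frac{d\,\ell^24^\ell}{\alpha^2}\right)=O\left(\frac{dL^44^L}{\alpha^2}\right)=O\left(\frac{d\log^4(1/\eps)}{\alpha^2\eps^2}\right).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:pair}}

We use the following consequence of~\cite[Theorem 1]{DJW18}. If two distributions have total variation distance $\gamma$, their images under an $\alpha$-locally private channel have KL divergence at most $4(e^\alpha-1)^2\gamma^2$. For $\alpha\le1$ this is at most $16\alpha^2\gamma^2$.

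Assume $\eps\le e^{-8}$ and put $p=8\eps/\log(1/\eps)\le\eps$. Under $P_0$, the coordinates are independent Bernoulli$(p)$ variables. Let $M$ be a matching with $\lfloor d/2\rfloor$ edges. Obtain $P_M$ from $P_0$ by overwriting one endpoint of each edge with the other. Both distributions are tree-structured, and
\[
H(P_0)-H(P_M)\ge\frac d3\,p\log\frac1p>2\eps d.
\]
Let $\Pi_0$ and $\Pi_M$ be the corresponding laws of the transcript and the public randomness. An accurate algorithm distinguishes them with both error probabilities at most $\delta$. By data processing, for every $M$,
\[
\KL(\Pi_0\|\Pi_M)\ge(1-2\delta)\log\frac{1-\delta}\delta=\Omega(\log(1/\delta)).
\]

Let $S_t$ be the set of at most three coordinates observed in step $t$. The marginals of $P_0$ and $P_M$ on $S_t$ agree unless $S_t$ contains an edge of $M$. It can contain at most one, and then their total variation distance is at most $2p$. The chain rule gives
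\[
\KL(\Pi_0\|\Pi_M)\le64\alpha^2p^2\sum_{t=1}^n\Pi_0[S_t\text{ contains an edge of }M].
\]
A uniformly random $M$ contains any given pair with probability at most $1/(d-1)$, and $\Pi_0$ does not depend on $M$. So the right side has average at most $192\,n\alpha^2p^2/(d-1)$. Comparing the two bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

In this appendix, $A\lesssim B$ means that $A$ is at most an absolute constant times $B$.

\subsection{The instances and the priors}

Let $m=\lfloor d/2\rfloor$ and $X=(U,Y)$, with $U,Y\in\{-1,1\}^m$. If $d$ is odd, append a constant coordinate. For $\omega=(\pi,\theta)\in[m]^m\times[-1,1]^m$, define
\[
P_\omega(u,y)=4^{-m}\prod_{i=1}^m(1+\theta_iy_iu_{\pi_i}).
\]
Thus $U$ is uniform and $Y_i$ is a noisy copy of $U_{\pi_i}$. The distribution factors over a forest, and
\begin{equation}\label{eq:entropy}
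H(P_\omega)=m\log2+\sum_{i=1}^mh(\theta_i),
\end{equation}
where $h(x)$ is the entropy of a $\{-1,1\}$-valued variable with mean $x$. The $\pi_i$ will always be independent and uniform on $[m]$. The $\theta_i$ will be i.i.d.\ and independent of $\pi$.

\begin{lemma}\label{lem:prior}
For each integer $k\ge1$ there are a probability measure $\nu_0$ on $[-1,1]$ with $\nu_0(\{0\})=1/2$, and a function $g_0$ with $|g_0|\le1$ and $g_0(0)=0$, such that
\[
\int x^lg_0\,d\nu_0=0\quad(0\le l\le k),\qquad\int hg_0\,d\nu_0\ge\frac1{108k^2}.
\]
\end{lemma}

\begin{proof}
We have $h(\cos\varphi)=-\cos^2\frac\varphi2\log\cos^2\frac\varphi2-\sin^2\frac\varphi2\log\sin^2\frac\varphi2$. Substitute the Fourier series $\log|2\sin\frac\varphi2|=-\sum_{l\ge1}\cos(l\varphi)/l$ and its shift by $\pi$. This gives
\begin{equation}\label{eq:fourier}
h(\cos\varphi)=2\log2-1-\sum_{l\ge2,\ l\text{ even}}\frac{2\cos(l\varphi)}{l(l^2-1)}.
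\end{equation}
Let $\Phi(\varphi)=\sum_{|j|<k}(1-|j|/k)\cos(j\varphi)\ge0$ be the Fej\'er kernel, and let $\varphi$ have density $\Phi/(2\pi)$ on $[0,2\pi]$. Let $\nu_0$ be the equal mixture of a point mass at $0$ and the law of $\cos\varphi$, which has no atoms. Set $g_0(0)=0$, and $g_0(\cos\varphi)=-\cos(2k\varphi)$ elsewhere. Then
\[
\Phi(\varphi)\cos(2k\varphi)=\sum_{|j|<k}(1-|j|/k)\cos((2k+j)\varphi).
\]
All these frequencies exceed $k$, so the moments up to order $k$ vanish. All are less than $3k$, so~\eqref{eq:fourier} gives
\[
\int hg_0\,d\nu_0\ge\frac1{54k^3}\sum_{|j|<k,\ j\text{ even}}\Big(1-\frac{|j|}k\Big)=\frac{\Phi(0)+\Phi(\pi)}{108k^3}\ge\frac1{108k^2}.\qedhere
\]
\end{proof}

Fix a sequentially interactive $\alpha$-locally private algorithm with $n$ users, and put
\[
\Lambda=\max\{1,\ n\alpha^2/m\}.
\]
The theorem follows from the next proposition.

\begin{proposition}\label{prop:score}
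Let $k\ge1$ be an integer with $2^k\ge\Lambda$. Let the $\theta_i$ have a law $\nu$ with $\nu(\{0\})=1/2$. Suppose that $|g|\le2$ and $\int x^lg\,d\nu=0$ for $0\le l\le k$. Then every $[0,1]$-valued function $\phi$ of the transcript and the server's randomness satisfies
\[
\Big|\E\Big[\phi\sum_{j=1}^mg(\theta_j)\Big]\Big|\lesssim\sqrt\Lambda.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general} from Proposition~\ref{prop:score}]
If $n\alpha^2/m>\eps^{-2}$, there is nothing to prove. Otherwise $k=\lceil2\log_2(1/\eps)\rceil$ satisfies $2^k\ge\Lambda$. Put $s^*=2160k^2\eps$, which is at most $1/2$ if $\eps_0$ is small enough. For $0\le s\le s^*$, let $\E_s$ denote expectation when the $\theta_i$ have law $\nu_s=(1+sg_0)\nu_0$.

By~\eqref{eq:entropy} and Lemma~\ref{lem:prior}, $\E_{s^*}H(P_\omega)-\E_0H(P_\omega)\ge20\eps m$. Under either prior, $H(P_\omega)$ has variance at most $m(\log2)^2/4\le m/8$. Since $m\ge d/3\ge1/(3\eps^2)$, it deviates from its mean by $7\eps m$ or more with probability at most $3/392<1/12$. The algorithm has error at most $\eps d\le3\eps m$ with probability at least $2/3$. Let $\phi$ indicate that $\hH$ exceeds the midpoint of the two means. Then
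\[
\E_{s^*}\phi-\E_0\phi\ge\tfrac7{12}-\tfrac5{12}=\tfrac16.
\]
On the other hand, $\frac d{ds}\E_s\phi=\E_s[\phi\sum_jg_s(\theta_j)]$, where $g_s=g_0/(1+sg_0)$. We have $\nu_s(\{0\})=1/2$, $|g_s|\le2$ and $g_s\,d\nu_s=g_0\,d\nu_0$. So the proposition applies for each $s$, and integrating gives $1\lesssim s^*\sqrt\Lambda$. Hence $\Lambda=\Omega(1/(\eps^2k^4))$. For small $\eps_0$ this forces $\Lambda>1$, so that $\Lambda=n\alpha^2/m$.
\end{proof}

The rest of this appendix proves Proposition~\ref{prop:score}. It suffices to do so for each fixed value of the public randomness and the server's coins. Then $Q_t$ is a function of $o_1,\dots,o_{t-1}$.

\subsection{Exposure}

Fix an input $x^\circ$, and let $\mu_t=Q_t(\cdot\mid x^\circ)$. On the support of $\mu_t$, define
\[
q_t(o\mid x)=\frac{Q_t(o\mid x)}{\mu_t(o)},\qquad p_t(o)=\E_{X\sim P_\omega}q_t(o\mid X).
\]
Given $\omega$ and the earlier messages, $o_t$ has density $p_t$ with respect to $\mu_t$. Privacy gives $e^{-\alpha}\le q_t\le e^\alpha$, and therefore
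\begin{align}
p_t&\ge1/3,\label{eq:floor}\\
\sum_o\mu_t(o)\Var_{X\sim P_\omega}\big(q_t(o\mid X)\big)&\le4\alpha^2.\label{eq:var}
\end{align}
These are the only consequences of privacy that we use.

For a function of the message in step $t$, let $\|\cdot\|$ denote its norm in $L^2(\mu_t)$. For a function $\chi$ of $X$, write $\hq_t[\chi](o)=\E_{X\sim P_\omega}[q_t(o\mid X)\chi(X)]$. Under $P_\omega$, the variables $U_1,\dots,U_m$ and those $Y_i$ with $\theta_i=0$ are independent uniform signs. Their nonconstant multilinear monomials are centered and orthonormal. Summing over these monomials, Bessel's inequality and~\eqref{eq:var} give
\begin{equation}\label{eq:bessel}
\sum_{t=1}^n\sum_\chi\|\hq_t[\chi]\|^2\le4\alpha^2n\le4m\Lambda
\end{equation}
for every $\omega$ and every transcript.

For a fixed history, $p_t$ is affine in each $\theta_j$. Write $\partial_jp_t$ for its derivative in $\theta_j$, and define the \emph{exposure}
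\[
R_j(t)=\Big(\sum_{t'\le t}\|\partial_jp_{t'}\|^2\Big)^{1/2},\qquad0\le t\le n.
\]
This is a function of $\pi$, of $\theta_{-j}=(\theta_i)_{i\ne j}$, and of $o_1,\dots,o_{t-1}$. It does not involve $\theta_j$.

Put $\rho=1/50$. Draw thresholds $\rho_1,\dots,\rho_m$ uniformly from $[\rho,2\rho]$, independently of each other and of $\omega$ and the transcript. They are used only in the analysis. Let $\tau_j$ be the first $t\le n$ with $R_j(t)>\rho_j$, or $n+1$ if there is none. For fixed $\pi$, $\theta_{-j}$ and thresholds, $\tau_j-1$ is a stopping time for the transcript. Define
\[
J_j=\one[\tau_j\le n],\qquad N=\sum_jJ_j,\qquad N_{-j}=N-J_j.
\]
Let $\E^j$ denote expectation conditional on $\theta_j=0$, and $\E^{ij}$ expectation conditional on $\theta_i=\theta_j=0$. Put $e_j=\E^jR_j(n)^2$.

\begin{lemma}\label{lem:budget}
We have $\sum_je_j\le8\Lambda$. For $\gamma\in\{1,2\}$, we have $\sum_j\E^j[N_{-j}^\gamma J_j]\lesssim\Lambda\E N^\gamma$.
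\end{lemma}

\begin{proof}
When $\theta_j=0$, neither $P_\omega$ nor the exposures $R_i$ with $i\ne j$ involve $\pi_j$. So under $\E^j$, the index $\pi_j$ is uniform and jointly independent of the other parameters, the transcript and $N_{-j}$. Also $\partial_jp_t=\hq_t[Y_jU_{\pi_j}]$ when $\theta_j=0$. Hence for $\gamma\in\{0,1,2\}$, with $0^0=1$,
\begin{align*}
\E^j[N_{-j}^\gamma R_j(n)^2]&=\frac1m\E^j\Big[N_{-j}^\gamma\sum_t\sum_{a=1}^m\|\hq_t[Y_jU_a]\|^2\Big]\\
&\le\frac2m\E\Big[N^\gamma\,\one[\theta_j=0]\sum_t\sum_{a=1}^m\|\hq_t[Y_jU_a]\|^2\Big].
\end{align*}
By~\eqref{eq:bessel}, the sum over $j$ is at most $8\Lambda\E N^\gamma$. Finally, $J_j\le R_j(n)^2/\rho^2$.
\end{proof}

\subsection{Before a parameter is exposed}

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_n$ be bounded martingale differences for a filtration $(\mathcal F_t)$. Suppose that $V=\sum_t\E[\xi_t^2\mid\mathcal F_{t-1}]\le1/16$ almost surely. Write $\prod_t(1+x\xi_t)=\sum_{l=0}^nx^lM_l$. Then
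\[
\E M_l^2\le4^{1-l}\E V\quad(l\ge1),\qquad \E|M_l|\le24\cdot2^{-l}\E V\quad(l\ge2),
\]
and $\E\big(\prod_t(1+\xi_t)-1\big)^2\le4\E V$.
\end{lemma}

\begin{proof}
Let $M_{l,t}$ be the coefficient of $x^l$ in the product of the first $t$ factors. For $l\ge1$, the process $M_{l,t}=\sum_{t'\le t}M_{l-1,t'-1}\xi_{t'}$ is a martingale. Its total predictable quadratic variation satisfies $\langle M_l\rangle\le V\max_tM_{l-1,t}^2$. We have $\E M_1^2=\E V$. For $l\ge2$, Doob's inequality gives $\E M_l^2\le\frac1{16}\cdot4\E M_{l-1}^2$. This proves the first bound, and the third follows from it by Minkowski's inequality.

For the second, we use the inequality $\E|M|\le3\E\langle M\rangle^{1/2}$ for the final value $M$ of a square-integrable martingale started at zero (cf.~\cite{BG70}). To see it, stop just before the predictable quadratic variation exceeds $a^2$. This gives
\[
\Pr[|M|>a]\le\Pr[\langle M\rangle>a^2]+a^{-2}\E\min\{\langle M\rangle,a^2\},
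\]
which we integrate over $a>0$. Now the Cauchy--Schwarz and Doob inequalities yield
\[
\E|M_l|\le3\sqrt{\E V}\cdot2\sqrt{\E M_{l-1}^2}\le24\cdot2^{-l}\E V.\qedhere
\]
\end{proof}

Call a random variable \emph{$j$-admissible} if it is a bounded function of $\pi$, $\theta_{-j}$, the thresholds, and the stopped transcript $(o_t)_{t<\tau_j}$.

\begin{lemma}\label{lem:admissible}
If $F$ is $j$-admissible, then
\begin{align}
|\E F-\E^jF|&\lesssim\sqrt{e_j\E^jF^2},\label{eq:adm1}\\
|\E[g(\theta_j)F]|&\lesssim2^{-k}\sqrt{e_j\E^jF^2},\label{eq:adm2}\\
|\E[g(\theta_j)F]|&\lesssim2^{-k}e_j\sup|F|.\label{eq:adm3}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\pi$, $\theta_{-j}$ and the thresholds. Let $p_t^0$ be $p_t$ evaluated at $\theta_j=0$, and set
\[
\xi_t=\one[t<\tau_j]\,\frac{\partial_jp_t(o_t)}{p_t^0(o_t)}.
\]
The likelihood ratio of the stopped transcript under $\theta_j=x$, relative to $\theta_j=0$, is $\prod_t(1+x\xi_t)=\sum_lx^lM_l$. Under $\theta_j=0$ the $\xi_t$ are martingale differences, because $\partial_jp_t$ has $\mu_t$-mean zero. By~\eqref{eq:floor},
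\[
V\le3R_j(\tau_j-1)^2\le\min\{12\rho^2,\ 3R_j(n)^2\}.
\]
Apply Lemma~\ref{lem:mart} and average over the conditioning. This gives $\E^jM_l^2\lesssim4^{-l}e_j$ for $l\ge1$, and $\E^j|M_l|\lesssim2^{-l}e_j$ for $l\ge2$. For any bounded function $\psi$,
\[
\E[\psi(\theta_j)F]=\sum_{l=0}^n\Big(\int x^l\psi\,d\nu\Big)\E^j[FM_l].
\]
Taking $\psi=1$ and applying Cauchy--Schwarz to the terms with $l\ge1$ gives~\eqref{eq:adm1}. For $\psi=g$, only the terms with $l\ge k+1\ge2$ remain. The $L^2$ bounds on $M_l$ then give~\eqref{eq:adm2}, and the $L^1$ bounds give~\eqref{eq:adm3}.
\end{proof}

\subsection{The order of exposure}

For $i\ne j$ let $t_{ij}=\tau_j-\one[i>j]$, and define
\[
B_{ij}=\one[\tau_j\le n\text{ and }R_i(t_{ij})>\rho_i].
\]
So $B_{ij}$ indicates that both parameters are exposed and that $i$ is exposed first, with ties broken by index. In particular,
\begin{equation}\label{eq:order}
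J_iJ_j=B_{ij}+B_{ji}.
\end{equation}
The variable $B_{ij}$ need not be $j$-admissible, because $R_i$ involves $\theta_j$. Define $B'_{ij}$ in the same way and on the same transcript, but with $R_i$ evaluated at $\theta_j=0$. Then $B'_{ij}$ is $j$-admissible, since $R_i(t_{ij})$ uses only messages sent before step $\tau_j$.

\begin{lemma}\label{lem:order}
$\sum_{i\ne j}\E|B_{ij}-B'_{ij}|\lesssim\Lambda$.
\end{lemma}

\begin{proof}
Fix $i\ne j$. In Steps 1 and 2 we condition on $\pi$ and on all coordinates of $\theta$ other than $\theta_i,\theta_j$. Expand
\[
p_t=p_t^{(0)}+\theta_ip_t^{(1)}+\theta_jp_t^{(2)}+\theta_i\theta_jp_t^{(3)},\qquad a_l(t)=\Big(\sum_{t'\le t}\|p_{t'}^{(l)}\|^2\Big)^{1/2}\quad(l=1,2,3).
\]
Then $a_1$ is $R_i$ evaluated at $\theta_j=0$. By the triangle inequality,
\begin{equation}\label{eq:triangle}
|R_i(t)-a_1(t)|\le a_3(t),\qquad|R_j(t)-a_2(t)|\le a_3(t).
\end{equation}
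Let $\kappa$ be the first $t$ at which $a_1(t)>3\rho$, $a_2(t)>3\rho$ or $a_3(t)>\rho$. If there is none, let $\kappa=n$. Let $G$ be the event that $a_2(\kappa)+a_3(\kappa)>\rho$.

\medskip\noindent\emph{Step 1: averaging over $\rho_i$.} We claim that, conditionally on everything except $\rho_i$,
\begin{equation}\label{eq:threshold}
\Pr[B_{ij}\ne B'_{ij}]\le\one_G\,a_3(\kappa)/\rho.
\end{equation}
The left side is zero if $\tau_j>n$, and the right side exceeds one if $a_3(\kappa)>\rho$. So assume that $\tau_j\le n$ and $a_3(\kappa)\le\rho$. The indicators can differ only if $\rho_i$ lies between $R_i(t_{ij})$ and $a_1(t_{ij})$. Neither endpoint depends on $\rho_i$.

If $\tau_j\le\kappa$, then by~\eqref{eq:triangle} this interval has length at most $a_3(\kappa)$. Also $a_2(\kappa)+a_3(\kappa)\ge R_j(\tau_j)>\rho$, so $G$ holds, and~\eqref{eq:threshold} follows.

If $\tau_j>\kappa$, then $\kappa<n$ and $a_2(\kappa)\le R_j(\kappa)+\rho\le3\rho$. The definition of $\kappa$ forces $a_1(\kappa)>3\rho$, and so $R_i(\kappa)>2\rho$. Since $t_{ij}\ge\kappa$, both endpoints exceed $2\rho$ and the indicators agree. This proves~\eqref{eq:threshold}.

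\medskip\noindent\emph{Step 2: changing measure to $\theta_i=\theta_j=0$.} The time $\kappa-1$ is a stopping time whose definition involves neither $\theta_i$ nor $\theta_j$. The right side of~\eqref{eq:threshold} is a function of the transcript stopped at that time. Fix values of $\theta_i,\theta_j$. The likelihood ratio of this stopped transcript, relative to $\theta_i=\theta_j=0$, is
\[
\LL=\prod_t(1+\xi_t),\qquad \xi_t=\one[t<\kappa]\,\frac{p_t(o_t)-p_t^{(0)}(o_t)}{p_t^{(0)}(o_t)}.
\]
Let $\E^\circ$ denote expectation under $\theta_i=\theta_j=0$ and the current conditioning. Abbreviate $A_l=a_l(n)^2$. By~\eqref{eq:floor}, the martingale differences $\xi_t$ have
\[
V\le3\Big(\sum_{l=1}^3a_l(\kappa-1)\Big)^2\le\min\{147\rho^2,\ 9(A_1+A_2+A_3)\}.
\]
Since $147\rho^2<1/16$, Lemma~\ref{lem:mart} applies. Together with $\one_G\le2(A_2+A_3)/\rho^2$, it gives
\[
\E^\circ[\LL^2\one_G]\le2\E^\circ\one_G+2\E^\circ(\LL-1)^2\lesssim\E^\circ[A_1+A_2+A_3].
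\]
By~\eqref{eq:threshold} and Cauchy--Schwarz, the conditional expectation of $|B_{ij}-B'_{ij}|$ is at most
\[
\frac{\E^\circ[\LL\one_G\,a_3(\kappa)]}\rho\lesssim\sqrt{\E^\circ[A_1+A_2+A_3]\,\E^\circ A_3}\le\E^\circ\Big[\frac{A_1+A_2}\lambda+\lambda A_3\Big]
\]
for any $\lambda\ge1$. Choose $\lambda=1$ if $\pi_i=\pi_j$, and $\lambda=m$ otherwise. Removing the conditioning, we obtain
\begin{equation}\label{eq:pairbound}
\E|B_{ij}-B'_{ij}|\lesssim\E^{ij}\Big[\frac{A_1+A_2}\lambda+\lambda A_3\Big].
\end{equation}

\medskip\noindent\emph{Step 3: summing over $i$ and $j$.} Under $\E^{ij}$, the pair $(\pi_i,\pi_j)$ is uniform and independent of the transcript and the other parameters. Moreover,
\[
p_t^{(1)}=\hq_t[Y_iU_{\pi_i}],\qquad p_t^{(2)}=\hq_t[Y_jU_{\pi_j}],\qquad p_t^{(3)}=\hq_t[Y_iY_jU_{\pi_i}U_{\pi_j}].
\]
Here $A_1=R_i(n)^2$ does not involve $\pi_j$, and the average of $1/\lambda$ over $\pi_j$ is at most $2/m$. So
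\[
\E^{ij}[A_1/\lambda]\le\frac2m\E^{ij}R_i(n)^2\le\frac{4e_i}m.
\]
Likewise $\E^{ij}[A_2/\lambda]\le4e_j/m$. By Lemma~\ref{lem:budget}, these terms add up to $O(\Lambda)$ over all $i\ne j$.

For the last term of~\eqref{eq:pairbound}, averaging over $(\pi_i,\pi_j)$ gives
\begin{align*}
\E^{ij}[\lambda A_3]=\frac4m\E\bigg[\one[\theta_i=\theta_j=0]\sum_t\Big(\|\hq_t[Y_iY_j]\|^2+2\sum_{a<b}\|\hq_t[Y_iY_jU_aU_b]\|^2\Big)\bigg].
\end{align*}
In the sum over ordered pairs $i\ne j$, each monomial appears with total coefficient at most $4$. By~\eqref{eq:bessel}, that sum is at most $64\Lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}

\emph{The number of exposed parameters.} The variable $J_j$ is $j$-admissible, and $\E^jJ_j\le e_j/\rho^2$. So~\eqref{eq:adm1} gives $\E J_j\lesssim e_j$. By Lemma~\ref{lem:budget}, $\E N\lesssim\Lambda$.

Next let $F_j=\sum_{i\ne j}B'_{ij}$, which is $j$-admissible. When $\theta_j=0$ we have $B'_{ij}=B_{ij}$, and hence $F_j\le N_{-j}J_j$. Lemma~\ref{lem:budget} gives
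\begin{equation}\label{eq:Fj}
\sum_j\E^jF_j\lesssim\Lambda^2,\qquad\sum_j\E^jF_j^2\lesssim\Lambda\E N^2.
\end{equation}
By~\eqref{eq:order}, $N^2=N+2\sum_{i\ne j}B_{ij}$. Apply Lemma~\ref{lem:order}, then~\eqref{eq:adm1} with Cauchy--Schwarz, and then~\eqref{eq:Fj}:
\[
\E N^2\lesssim\Lambda+\sum_j\E F_j\lesssim\Lambda+\sum_j\E^jF_j+\Big(\sum_je_j\Big)^{1/2}\Big(\sum_j\E^jF_j^2\Big)^{1/2}\lesssim\Lambda^2+\Lambda\sqrt{\E N^2}.
\]
Since $\E N^2$ is finite, it follows that $\E N^2\lesssim\Lambda^2$. Thus $\sum_j\E^jF_j^2\lesssim\Lambda^3$.

\medskip\noindent\emph{The contribution of exposed parameters.} Let $D=\sum_jg(\theta_j)J_j$, and let $\tilde F_j=\sum_{i\ne j}g(\theta_i)B'_{ij}$. The variable $\tilde F_j$ is $j$-admissible, and $|\tilde F_j|\le2F_j$. By~\eqref{eq:order},
\[
D^2\le4N+8\sum_{i\ne j}|B_{ij}-B'_{ij}|+2\sum_jg(\theta_j)\tilde F_j.
\]
Take expectations, and use Lemma~\ref{lem:order}, inequality~\eqref{eq:adm2} and $2^k\ge\Lambda$:
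\[
\E D^2\lesssim\Lambda+2^{-k}\Big(\sum_je_j\Big)^{1/2}\Big(\sum_j\E^jF_j^2\Big)^{1/2}\lesssim\Lambda+2^{-k}\Lambda^2\lesssim\Lambda.
\]
Hence $|\E[\phi D]|\lesssim\sqrt\Lambda$.

\medskip\noindent\emph{The contribution of unexposed parameters.} If $J_j=0$, the stopped transcript is the whole transcript. So $\phi\,(1-J_j)$ is $j$-admissible. By~\eqref{eq:adm3} and Lemma~\ref{lem:budget},
\[
\sum_j\big|\E[g(\theta_j)\,\phi\,(1-J_j)]\big|\lesssim2^{-k}\Lambda\le1.
\]
Adding the two contributions proves Proposition~\ref{prop:score}, and with it Theorem~\ref{thm:general}. \qed

\section{Proof of Corollary~\ref{cor:nonprivate}}

Use the instances of Appendix~\ref{app:general}. Giving the server more information can only help it, so we may assume that each message is the exact value of two distinct coordinates of $(U,Y)$. Let $\mu_t$ be uniform on $\{-1,1\}^2$. Let $q_t(o\mid x)$ equal $4$ if the observed pair has value $o$, and $0$ otherwise. Then~\eqref{eq:var} holds with $\alpha=1$, since $\sum_o\mu_t(o)\E q_t(o\mid X)^2=4$.

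Inequality~\eqref{eq:floor} was used only for the denominators of $\xi_t$ in Lemmas~\ref{lem:admissible} and~\ref{lem:order}. There, the one or two parameters being varied are set to zero. If the observed pair contains none of the corresponding $Y$-coordinates, then $p_t$ does not depend on these parameters, and we take $\xi_t=0$. If it contains one, that coordinate is a uniform sign independent of all the others when its parameter is zero. The other observed coordinate is also uniform, so the denominator equals $1$. The proof of Theorem~\ref{thm:general} therefore applies with $\alpha=1$. \qed

\end{document}
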